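# A short proof of asymptotic normality for additive regression components under random censorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the limit law of Debbarh and Viallon for marginal integration estimators under right censoring. The estimator is written as one average of independent variables, each multiplied by a factor close to 1. A single elementary inequality, applied at the sample points, controls both the density estimator and the Kaplan–Meier estimator in this factor. Lindeberg's theorem is the only probabilistic limit theorem used. The proof also identifies the exact form of a regularity condition on the variance that the original argument uses tacitly.

## 1 Introduction

In an additive regression model, each component can be estimated at a one-dimensional rate. Marginal integration [13, 14] achieves this by averaging a multivariate smoother over the other covariates. When the response is censored, the smoother can be applied to responses weighted by the inverse probability of remaining uncensored [12]. Debbarh and Viallon [6] combined the two devices and obtained a normal limit, extending a result of Camlong-Viot, Sarda and Vieu [3].

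Their proof is the only one we know. It first treats the covariate density $f$ and the censoring survival function $G$ as known, splits the estimator, and establishes four separate asymptotic relations. The estimation of $f$ and $G$ is then handled by four outside results: the uniform rate of Ango-Nze and Rios [1], the laws of the iterated logarithm of Földes and Rejtő [8] and of Gu and Lai [10], and the whole-line rate of Chen and Lo [4]. The last two carry the delicate case, in which $G$ must be estimated up to the endpoint of the data.

The proof below needs neither the splitting nor any of these four results. It rests on three observations.

1. The estimator is a single weighted sum whose weight integrates to zero in the coordinate of interest. The other additive components therefore cancel exactly.
2. The estimators of $f$ and $G$ are evaluated only at the $n$ observations. A union bound gives all the uniformity required.
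3. The hypotheses leave a power of $n$ to spare. A crude exponential inequality is therefore enough, even at the endpoint.

Several ingredients are classical. Kim, Linton and Hengartner [11] exploited the fact that integrating an internally normalized smoother gives a single sum; see also [7]. Comparing the logarithm of the Kaplan–Meier estimator with a cumulative hazard goes back to Breslow and Crowley [2]. Exponential bounds for this estimator appear in [9], approximation by an i.i.d. average in [4], and stopping before the risk set becomes small in [5]. Lemma 5.2 is Bernstein's argument. Our contribution is the reduction of the whole theorem to these elementary steps. The intermediate bounds are weaker than the almost sure ones quoted in [6], but this costs nothing in the theorem.

Section 2 defines the estimator and Section 3 states the result. Section 4 records the resulting confidence intervals. The proof is in Section 5.

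## 2 Notations

Let $(Y_i,C_i,\mathbf X_i)$, $1\le i\le n$, be independent copies of $(Y,C,\mathbf X)\in\mathbb R^+\times\mathbb R^+\times\mathbb R^d$. One observes $U_i=(Z_i,\delta_i,\mathbf X_i)$, where $Z_i=\min(Y_i,C_i)$ and $\delta_i=\mathbb I\{Y_i\le C_i\}$. Put
$$F(t)=\mathbb P(Y>t),\qquad G(t)=\mathbb P(C>t),\qquad S(t)=\mathbb P(Z\ge t).$$
Let $T_F$ and $T_G$ be the upper endpoints of the laws of $Y$ and $C$, and let $f$ be the density of $\mathbf X$. For a measurable function $\psi$, the model is
$$m_\psi(\mathbf x)=\mathbb E(\psi(Y)\mid\mathbf X=\mathbf x)=\mu+\sum_{\ell=1}^d m_\ell(x_\ell).\tag{2.1}$$

With $N_n(t)=\sum_j\mathbb I\{Z_j\ge t\}$, the estimators of $f$ and $G$ are
$$\hat f_n(\mathbf x)=\frac1{nh_n^d}\sum_{j=1}^nK\Big(\frac{\mathbf x-\mathbf X_j}{h_n}\Big),\qquad G_n^\star(t)=\prod_{j:\ \delta_j=0,\ Z_j\le t}\Big(1-\frac1{N_n(Z_j)}\Big).\tag{2.2}$$
Thus $G_n^\star$ is the Kaplan–Meier estimator of $G$; the "$1-$" preceding the product in [6] is a misprint. With $0/0=0$, set
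$$\widetilde m^\star_{\psi,n}(\mathbf x)=\frac1n\sum_{i=1}^n\frac{\delta_i\psi(Z_i)}{\hat f_n(\mathbf X_i)G_n^\star(Z_i)}\prod_{\ell=1}^d\frac1hK_\ell\Big(\frac{x_\ell-X_{i,\ell}}h\Big).$$

Fix densities $q_1,\dots,q_d$ on $\mathbb R$. Write $q=\prod_jq_j$ and $q_{-\ell}=\prod_{j\ne\ell}q_j$, and let $\mathbf x_{-\ell}$ be $\mathbf x$ without its $\ell$-th coordinate. The target and its estimator are
$$\eta_\ell(x_\ell)=m_\ell(x_\ell)-\int m_\ell q_\ell,\qquad
\widehat\eta^\star_\ell(x_\ell)=\int\widetilde m^\star_{\psi,n}\,q_{-\ell}\,d\mathbf x_{-\ell}-\int\widetilde m^\star_{\psi,n}\,q\,d\mathbf x.\tag{2.3}$$

## 3 Hypotheses and Results

Let $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_d$ be a product of compact intervals, and let $\mathcal C^\alpha$ be its closed $\alpha$-neighborhood, for some $\alpha>0$. All kernels are bounded and compactly supported, with integral 1. A kernel has order $k$ if its moments of degrees $1,\dots,k-1$ vanish. The hypotheses come from [6] and keep their labels.

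- **(C.1–3)** $C$ is independent of $(\mathbf X,Y)$; $G$ is continuous, that is, $C$ has no atom; $|\psi|\le M<\infty$.
- **(C.4)** $m_\psi$ is of class $C^k$, with $k\ge1$.
- **(F.1–2)** On $\mathcal C^\alpha$, $f$ is positive and of class $C^{k'}$, with $k'>kd$.
- **(K.1–2)** Each $K_\ell$ has order $k$; $K$ has order $k'$.
- **(Q.1–2)** Each $q_\ell$ is of class $C^{k+1}$ on $\mathbb R$ and vanishes outside $\mathcal C_\ell$.
- **(H.1–2)** $h_n=c'(\log n/n)^{1/(2k'+d)}$ and $h=cn^{-1/(2k+1)}$, with $c,c'>0$.

The standing assumption **(A)** of [6] requires one of the following.

- **(A)(i)** $\psi$ vanishes on $(\tau_0,\infty)$ for some $\tau_0<\min(T_F,T_G)$.
- **(A)(ii)** $T_F<T_G$, and $\int_0^{T_F}F^{-p/(1-p)}\,|dG|<\infty$ for some $p$ with $k/(2k+1)<p\le1/2$.

The remaining requirements of [6] will not be needed. Condition (K.2) is missing from one version of [6]; Remark 2 treats that reading as well.

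Put $r_n=(nh/c)^{1/2}=n^{k/(2k+1)}$. Let $H$ be a bounded version of $\mathbb E(\psi^2(Y)/G(Y)\mid\mathbf X=\cdot\,)$, which exists by (5.1) below. The bias and variance of [6] are
$$b_\ell(x_\ell)=\frac{c^k}{k!}\int v^kK_\ell(v)\,dv\,\Big((-1)^km_\ell^{(k)}(x_\ell)-\int m_\ell q_\ell^{(k)}\Big),$$
$$\sigma_\ell^2(x_\ell)=\frac{\int K_\ell^2}{c}\int\frac{H(\mathbf x)\,q_{-\ell}^2(\mathbf x_{-\ell})}{f(\mathbf x)}\,d\mathbf x_{-\ell}.$$
We also use the local average
$$\sigma_{\ell,n}^2(x)=\frac{\int K_\ell^2(v)\,\sigma_\ell^2(x-hv)\,dv}{\int K_\ell^2}.$$

**Theorem 3.1.** *Under the above hypotheses, let $1\le\ell\le d$ and $x\in\mathcal C_\ell$, and put $R_n=r_n\{\widehat\eta_\ell^\star(x)-\eta_\ell(x)\}-b_\ell(x)$. Then*
$$\mathbb E\,e^{itR_n}-e^{-t^2\sigma_{\ell,n}^2(x)/2}\longrightarrow0\qquad\text{for all }t\in\mathbb R.\tag{3.1}$$
*Consequently, when $\sigma_\ell(x)>0$,*
$$\frac{n^{k/(2k+1)}\{\widehat\eta_\ell^\star(x)-\eta_\ell(x)\}-b_\ell(x)}{\sigma_\ell(x)}\ \xrightarrow{\ \mathcal L\ }\ \mathcal N(0,1)\tag{3.2}$$
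*if and only if $\sigma_{\ell,n}(x)\to\sigma_\ell(x)$. This condition holds at every $x\in\mathcal C_\ell$ if $H$ is continuous in its $\ell$-th argument on $\mathcal C^\alpha$. For arbitrary $H$, it holds at almost every $x\in\mathcal C_\ell$.*

Relation (3.2) is Theorem 3.1 of [6]. The condition $\sigma_{\ell,n}(x)\to\sigma_\ell(x)$ is not stated there, but it is used when dominated convergence is applied to the quantity called $\Phi_{1,n}$. It cannot be dropped (Remark 1). Since it is necessary as well as sufficient, we obtain (3.2) in every case in which it is true.

The proof applies Lindeberg's theorem when $f$ and $G$ are known (Lemma 5.1). It then uses one inequality (Lemma 5.2) three times: once for $\hat f_n$ and twice for $G_n^\star$.

## 4 Application: construction of confidence intervals

Wherever (3.2) holds, the interval with endpoints
$$\widehat\eta^\star_\ell(x)-b_\ell(x)/r_n\pm1.96\,\sigma_\ell(x)/r_n$$
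covers $\eta_\ell(x)$ with asymptotic probability 95%.

As noted in [6], undersmoothing removes the bias. Our proof uses (H.2) only through $h\to0$, $r_n\to\infty$, $r_n=O(n^{k/(2k+1)})$ and the limit of $r_nh^k$. If instead $h=o(n^{-1/(2k+1)})$ and $nh\to\infty$, that limit is 0. The interval then remains valid with $r_n=(nh/c)^{1/2}$ and without $b_\ell$, provided $\sigma_{\ell,n}(x)\to\sigma_\ell(x)>0$. In both cases $\sigma_\ell(x)$ may be replaced by a consistent estimator.

## 5 Proof

Take $\ell=1$ and fix $x\in\mathcal C_1$. Throughout, $n$ is large. Set $\tau=\tau_0$ and $p=1/2$ under (A)(i), and $\tau=T_F$ under (A)(ii). Let $a=p/(1-p)\le1$. In both cases $p>k/(2k+1)$ and
$$G(\tau)>0,\qquad\psi(Y)\,\mathbb I\{Y>\tau\}=0\ \text{ a.s.},\qquad\int_0^\tau F^{-a}\,|dG|<\infty.\tag{5.1}$$
The two cases need not be distinguished again.

Let $q_{j,h}(u)=\int K_j(v)q_j(u+hv)\,dv$. This function has integral 1 and tends uniformly to $q_j$. Define
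$$w_n(\mathbf u)=\Big\{\frac1hK_1\Big(\frac{x-u_1}h\Big)-q_{1,h}(u_1)\Big\}\prod_{j\ge2}q_{j,h}(u_j).\tag{5.2}$$
Then $w_n$ vanishes outside $D=\mathcal C^{\alpha/2}$, $\sup|w_n|=O(1/h)$, and $\int|w_n|=O(1)$. Integrating term by term in (2.3) gives
$$\widehat\eta_1^\star(x)=\frac1n\sum_{i:\ \xi_i\ne0}\xi_i\rho_i,\qquad
\xi_i=\frac{w_n(\mathbf X_i)}{f(\mathbf X_i)}\,\frac{\delta_i\psi(Z_i)}{G(Z_i)},\qquad
\rho_i=\frac{f(\mathbf X_i)}{\hat f_n(\mathbf X_i)}\,\frac{G(Z_i)}{G_n^\star(Z_i)}.\tag{5.3}$$
For each $n$ the $\xi_i$ are i.i.d. Write $\bar\xi_n$ for their average.

### 5.1 The case where $f$ and $G$ are known

We use the following form of Lindeberg's theorem. Suppose each row of a triangular array consists of independent centered variables bounded by $\varepsilon_n\to0$, and the variances of the row sums tend to $v\ge0$. Then the row sums converge in law to $\mathcal N(0,v)$.

**Lemma 5.1.** *We have $\mathbb E|\xi_1|=O(1)$, and (3.1) holds with $\bar\xi_n$ in place of $\widehat\eta_1^\star(x)$.*

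*Proof.* By (5.1), $\Psi=\delta\psi(Z)/G(Z)$ is a.s. bounded by $M/G(\tau)$. Hence $|\xi_1|=O(1/h)$ and $\mathbb E|\xi_1|=O(\int|w_n|)=O(1)$. Since $\mathbb E(\delta\mid\mathbf X,Y)=G(Y)$, we have $\mathbb E(\Psi\mid\mathbf X)=m_\psi(\mathbf X)$ and $\mathbb E(\Psi^2\mid\mathbf X)=H(\mathbf X)$. Therefore
$$\mathbb E\xi_1=\int w_nm_\psi,\qquad\mathbb E\xi_1^2=\int w_n^2H/f.$$

*Mean.* The braces in (5.2) integrate to zero in $u_1$, so only the term $m_1$ of (2.1) contributes:
$$\mathbb E\xi_1=m_{1,h}(x)-\int m_{1,h}\,q_1,\qquad\text{where } m_{1,h}(t)=\int K_1(v)\,m_1(t-hv)\,dv.$$
By Taylor's formula and (K.1), uniformly on $\mathcal C_1$,
$$m_{1,h}=m_1+\frac{(-h)^k}{k!}\Big(\int v^kK_1(v)\,dv\Big)m_1^{(k)}+o(h^k).$$
Now $r_nh^k=c^k$, and integration by parts gives $(-1)^k\int m_1^{(k)}q_1=\int m_1q_1^{(k)}$. Thus $r_n\{\mathbb E\xi_1-\eta_1(x)\}\to b_1(x)$.

*Variance.* Let $g_n(\mathbf u)=h^{-1/2}K_1((x-u_1)/h)\,q_{-1}(\mathbf u_{-1})$. Its $L^2(\mathbb R^d)$ norm does not depend on $n$, and
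$$\|\sqrt h\,w_n-g_n\|_2\le\|K_1\|_2\,\Big\|\prod_{j\ge2}q_{j,h}-q_{-1}\Big\|_2+O(\sqrt h)\to0.$$
Both functions vanish outside $D$, and $H/f$ is bounded on $D$. So
$$\operatorname{Var}(r_n\bar\xi_n)=\frac hc\,\mathbb E\xi_1^2+O(h)=\frac1c\int g_n^2H/f+o(1)=\sigma_{1,n}^2(x)+o(1).$$

*Limit law.* The variables $r_n(\xi_i-\mathbb E\xi_1)/n$ are bounded by $O(r_n/(nh))=O(1/r_n)$. Lindeberg's theorem gives the claim along any subsequence on which $\sigma_{1,n}^2(x)$ converges. As this sequence is bounded, the claim follows. ∎

### 5.2 An inequality at the sample points

**Lemma 5.2.** *For $u$ in a Borel set $B$, let $\varphi_u(\cdot)$ and $s(u)>0$ be jointly measurable, possibly depending on $n$, with*
$$|\varphi_u|\le s(u),\qquad n\,\mathbb E\varphi_u^2(U_1)\le s(u)^2.$$
*Put $\Sigma(u)=\sum_{j=1}^n\{\varphi_u(U_j)-\mathbb E\varphi_u(U_1)\}$. With probability tending to 1,*
$$|\Sigma(U_i)|\le3s(U_i)\log n\qquad\text{for every $i$ such that }U_i\in B.$$

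*Proof.* Condition on $U_i=u\in B$. For $j\ne i$ and either choice of sign, let $V_j=\pm\varphi_u(U_j)/s(u)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E\,e^{V_j-\mathbb EV_j}\le e^{\mathbb EV_j^2}\le e^{1/n}.$$
By independence and Markov's inequality, $\sum_{j\ne i}(V_j-\mathbb EV_j)$ exceeds $2\log n$ with probability at most $e/n^2$. The term $j=i$ contributes at most $2s(u)\le s(u)\log n$ to $|\Sigma(u)|$. Summing over $i$ and the two signs bounds the probability of failure by $2e/n$. ∎

### 5.3 The case where $f$ and $G$ are unknown

**Lemma 5.3.** $\displaystyle\max_{i:\ \mathbf X_i\in D}|\hat f_n(\mathbf X_i)-f(\mathbf X_i)|=O_{\mathbb P}(h_n^{k'}\log n)$.

*Proof.* For $\mathbf u\in D$, the summands of $\hat f_n(\mathbf u)$ are $O(1/(nh_n^d))$. Since $f$ is bounded on $\mathcal C^\alpha$, so is $n$ times their second moment. As $nh_n^d\to\infty$, Lemma 5.2 applies with $s$ a constant multiple of $(nh_n^d)^{-1/2}$, which is $O(h_n^{k'})$ by (H.1). Finally, Taylor's formula and (K.2) give $\mathbb E\hat f_n-f=O(h_n^{k'})$ uniformly on $D$. ∎

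**Lemma 5.4.** $\displaystyle\max_{i:\ Z_i\le\tau}|\log G_n^\star(Z_i)-\log G(Z_i)|=O_{\mathbb P}(n^{-p}\log n)$.

*Proof.* Let $\Lambda$ be the finite measure $|dG|/G$ on $[0,\tau]$, so that $\Lambda[0,t]=-\log G(t)$. Put
$$\lambda(t)=nS(t)=\mathbb EN_n(t),\qquad J=\{j:\ \delta_j=0,\ Z_j\le\tau\}.$$
We have $\mathbb P(\delta=0,\ Z\in dt)=F(t)\,|dG(t)|$, and $S=FG$ outside a countable set. Hence, for Borel $g\ge0$,
$$\mathbb E\sum_{j\in J}g(Z_j)=\int g\,\lambda\,d\Lambda.\tag{5.4}$$
Also $\int S^{-a}\,d\Lambda<\infty$, by (5.1).

Split $[0,\tau]$ into $I=\{\lambda\ge n^p\}$ and $I'=\{\lambda<n^p\}$. On $I'$ we have $1\le n^{-p}S^{-a}$. On $I$ we have $1/\lambda\le n^{-2p}S^{-a}$, because $(1-p)(1-a)=1-2p\ge0$. As $n\to\infty$, $I'$ decreases to the $\Lambda$-null set $\{S=0\}$. Integrating the two inequalities therefore gives
$$\Lambda(I')=o(n^{-p}),\qquad\int_I\frac{d\Lambda}\lambda=O(n^{-2p}).\tag{5.5}$$

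*Step 1: no censored observation falls in $I'$.* By (5.4), the expected number of such observations is at most $n^p\Lambda(I')\to0$. We may therefore work on the event that $Z_j\in I$ for all $j\in J$.

*Step 2: replace $N_n$ by its mean.* Apply Lemma 5.2 to the functions $\mathbb I\{Z\ge t\}$, $t\in I$, with $s=\lambda(t)^{1/2}\ge1$. With probability tending to 1, at every $Z_j\in I$,
$$|N_n-\lambda|\le3\lambda^{1/2}\log n.$$
Since $\lambda\ge n^p$ at these points, $N_n\ge\lambda/2\ge2$ there. Using $|\log(1-y)+y|\le y^2$ for $0\le y\le1/2$, we get
$$\Big|\log\Big(1-\frac1{N_n}\Big)+\frac1\lambda\Big|\le\frac1{N_n^2}+\frac{|N_n-\lambda|}{N_n\lambda}\le10\,\lambda^{-3/2}\log n.$$
Let $L_n(t)=\sum_{j\in J}\mathbb I\{Z_j\in I,\ Z_j\le t\}/\lambda(Z_j)$. On the same events, (2.2) yields
$$\sup_{t\le\tau}|\log G_n^\star(t)+L_n(t)|\le10\log n\sum_{j\in J:\ Z_j\in I}\lambda(Z_j)^{-3/2}.$$
By (5.4), the last sum has expectation $\int_I\lambda^{-1/2}\,d\Lambda$. This is $O(n^{-p})$ by the Cauchy–Schwarz inequality and (5.5). So the supremum is $O_{\mathbb P}(n^{-p}\log n)$.

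*Step 3: replace $L_n$ by its mean.* For fixed $t$, $L_n(t)$ is a sum of $n$ i.i.d. terms bounded by $n^{-p}$. By (5.4) and (5.5), their second moments add up to at most $\int_Id\Lambda/\lambda=O(n^{-2p})$, and
$$\mathbb EL_n(t)=\Lambda(I\cap[0,t])=-\log G(t)+o(n^{-p})$$
uniformly in $t\le\tau$. Lemma 5.2, with $s$ a constant multiple of $n^{-p}$, gives
$$\max_{i:\ Z_i\le\tau}|L_n(Z_i)+\log G(Z_i)|=O_{\mathbb P}(n^{-p}\log n).$$
Together with Step 2, this proves the lemma. ∎

*Proof of Theorem 3.1.* The inequality $k'>kd$ is equivalent to $k'/(2k'+d)>k/(2k+1)$. Since also $p>k/(2k+1)$, the bounds of Lemmas 5.3 and 5.4 are both $o_{\mathbb P}(1/r_n)$.

Almost surely, $\xi_i\ne0$ implies $\mathbf X_i\in D$ and $Z_i\le\tau$, and $f$ is bounded away from zero on $D$. By (5.3) and $\mathbb E|\xi_1|=O(1)$,
$$r_n|\widehat\eta_1^\star(x)-\bar\xi_n|\le\Big(r_n\max_{i:\ \xi_i\ne0}|\rho_i-1|\Big)\,\frac1n\sum_{i=1}^n|\xi_i|=o_{\mathbb P}(1).$$
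Lemma 5.1 now gives (3.1). The criterion for (3.2) follows by comparing characteristic functions.

Finally, $\sigma_1^2$ is bounded near $\mathcal C_1$, and $K_1^2$ is bounded with compact support. Hence $\sigma_{1,n}^2(x)\to\sigma_1^2(x)$ at every Lebesgue point of $\sigma_1^2$, and so almost everywhere. If $H$ is continuous in its first argument, then $\sigma_1^2$ is continuous by dominated convergence, and every $x\in\mathcal C_1$ is a Lebesgue point. ∎

### 5.4 Two remarks on the hypotheses

These remarks are not used in the proof.

**Remark 1.** The condition on the variance can fail. Let $d=1$, $\mathcal C_1=[-1,1]$ and $x=0$. Let $X$ be standard normal, $\varepsilon$ a fair random sign and $C-5$ standard exponential, all independent. Put
$$H(u)=2+\sin\log\log(1/|u|)\quad\text{for }0<|u|<1,$$
and $H=2$ elsewhere. Take $Y=2+\varepsilon\sqrt{H(X)}$ and $\psi(y)=\min(y,4)-2$.

All the distributional hypotheses of [6] hold, with $m_\psi=0$ and with this $H$. For each $v\ne0$ we have $H(hv)-H(h)\to0$. Hence
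$$\sigma_{1,n}^2(0)=H(h)\,\frac{\int K_1^2}{cf(0)}+o(1),$$
which oscillates. By (3.1), $R_n$ has no limit law, so no choice of the version of $H$ can restore (3.2).

**Remark 2.** Suppose (K.2) is dropped. Replace $f$ by $\bar f_n=\mathbb E\hat f_n$ in the definitions of $\xi_i$ and $\rho_i$ and in Lemma 5.3, whose Taylor step then disappears. Since $\bar f_n\to f$ uniformly on $D$, the variance in Lemma 5.1 changes by $o(1)$. The mean $\mathbb E\xi_1$ changes by
$$\Delta_n=\int w_nm_\psi\,(f/\bar f_n-1).$$
The same proof thus gives (3.1) for $R_n-r_n\Delta_n$, with no order condition on $K$.

This correction need not be negligible. Take $d=1$, $k=2$, $k'=3$ and $x=0$. Let $X$ be standard normal, $C$ exponential, $Y=1$, $\psi=1$, and $K$ symmetric and nonnegative. Since $f''(u)/f(u)=u^2-1$,
$$\Delta_n\sim\frac{h_n^2}2\int v^2K(v)\,dv\int u^2q_1(u)\,du.$$
Then $r_n\Delta_n$ has order $n^{2/5}(\log n/n)^{2/7}\to\infty$, and (3.2) fails. An order condition on $K$ must therefore be part of the statement.
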